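\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,mathtools,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Mset}{\langle M\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{\textsc{The Worst-Case Cost of a Baire-Generic Stable Switched Linear System Can Be Certified in $\eps^{-o(1)}$ Steps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the worst-case quadratic cost $J(x)$ of a stable autonomous switched linear system under arbitrary switching. The known convergence guarantee for path-complete bounds reaches relative accuracy $\eps$ with a graph of size $\eps^{-\kappa}$, where $\kappa$ blows up as the stability margin shrinks. We prove that, for a generic system and a given initial state, the exponent can be made zero. In every dimension and for every number of modes, there is a dense $G_\delta$ set of stable systems on which best-first search, guided by any quadratic path-complete bound, encloses $J(x)$ within a factor $1+\eps$ after $\eps^{-o(1)}$ steps, uniformly in $x$. The search also yields a path-complete graph of that size, depending on $x$, whose LMIs certify the bound. For each $\eta>0$, the estimate $O(\eps^{-\eta})$ holds on an open dense set. Only the system matrices are perturbed, and no positivity or minimal stability margin is assumed. The constants depend on the system, and genericity is meant in the sense of Baire.
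\end{abstract}

\section{Introduction}

A discrete-time switched linear system evolves as $x_{k+1}=A_{\sigma(k)}x_k$, where $\sigma(k)$ is one of $M$ modes. When the switching is exogenous, performance is measured by the value function
\[
J(x)=\sup_\sigma\sum_{k\ge0}x_k^\top Qx_k,\qquad x_0=x.
\]
Ninite, Banse, Berger and Jungers~\cite{NBBJ} bound $J$ from above by attaching quadratic forms to the nodes of a path-complete graph. If products of $k$ modes have norm $O(\rho^k)$, their convergence proof gives relative error $O(\rho^{2l})$ with $M^l$ nodes. Accuracy $\eps$ thus costs
\begin{equation}\label{eq:old}
O(\eps^{-\kappa})\ \text{nodes},\qquad \kappa=\frac{\log M}{2\log(1/\rho)} .
\end{equation}
For three modes and $\rho=0.95$, we already have $\kappa>10$. This is also the cost of enumerating all mode sequences up to the relevant horizon. Does the exponent belong to the problem, or to the method?

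We show that, for a generic system and a given initial state, it belongs to the method. Any path-complete bound, however crude, can be refined to accuracy $\eps$ with $\eps^{-o(1)}$ additional nodes. The refinement is ordinary best-first search, a use of these bounds suggested in~\cite{NBBJ}. The conclusion holds even in regions of parameter space where every switching signal is the unique worst case for some initial state (Example~\ref{ex:horseshoe}).

The search can only be slow if, from some states, exponentially many mode sequences tie for the worst case. Ruling this out is delicate. There are finitely many parameters to perturb and uncountably many signals to separate, and after a perturbation the initial state is free to move so as to restore the ties. Our main step removes this freedom. For a dense set of matrices with algebraic entries, we prove that ties of positive entropy extend from the state to the whole Oseledets space containing it. That space is determined by the switching signal alone. An entropy argument then shows that such ties disappear under almost every rescaling of the modes.

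\paragraph{Outline}
Section~\ref{sec:problem} states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:search} bounds the cost of the search by an entropy that counts ties. Section~\ref{sec:structure} describes ties of positive entropy, and Section~\ref{sec:generic} shows that they are not generic. Section~\ref{sec:examples} gives two examples. Appendix~\ref{app} supplies the arithmetic input.

\paragraph{Related work}
Path-complete graphs were introduced for stability analysis in~\cite{AJPR}. The value function bounds of~\cite{NBBJ} were extended in~\cite{NBBJ2} to synthesis on arbitrary path-complete graphs. Berger~\cite{Berger} showed that $J$ can fail to be differentiable on a dense set. Relaxed dynamic programming~\cite{LR} and max-plus pruning~\cite{GMQ} approximate value functions on the whole state space, where covering bounds are again powers of $1/\eps$, with exponents growing with the dimension. Wu and He~\cite{WH} solve a finite-horizon problem in polynomial time under a structural assumption on the matrices.

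The algorithm we analyze is A$^*$~\cite{HNR}, known in discounted control as optimistic planning~\cite{HM}. It was applied to controlled and adversarial switching in~\cite{BDBM}. The bounds in~\cite{HM,BDBM} involve a problem-dependent branching factor between $1$ and $M$, and Proposition~\ref{prop:search} is in their spirit. What is new here is that the branching factor equals $1$ at all states for a generic linear system with quadratic cost. We know of no earlier subpolynomial bound for a dense set of these problems.

Generic bounds on the number or the entropy of optimal invariant measures are known in Lagrangian dynamics and ergodic optimization~\cite{BC,Morris,GSZ}. They use infinite-dimensional families of costs. From Hochman~\cite{Hochman} we borrow the use of finite-order vanishing in a compact analytic family in place of transversality. Using algebraic entries to keep products away from subvarieties follows~\cite{BG,Hochman}, and passing to another embedding of the field goes back to Tits~\cite{Tits}.

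\paragraph{Notations}
We write $\Mset=\{1,\dots,M\}$. For a word $u=u_0\dots u_{k-1}$, we write $|u|=k$, $A_u=A_{u_{k-1}}\cdots A_{u_0}$, and $u|t$ for its prefix of length $t$. We set $G\cdot X=GXG^\top$ and $\langle P,X\rangle=\tr(PX)$. The set of positive semidefinite $n\times n$ matrices of trace one is $\Delta_n$. Matrix norms are Frobenius norms, and the norm of a homogeneous polynomial is its maximum modulus on the unit sphere. Shannon entropy and mutual information are $H$ and $I(\cdot\,;\cdot)$. Unindexed constants $C,c>0$ may change from line to line.

\section{Problem statement}\label{sec:problem}

\subsection{Switched systems and value function}

Fix $n,M\ge2$. A \emph{system} is a pair $\theta=(A,Q)$, where $A=(A_1,\dots,A_M)$ is a tuple of real $n\times n$ matrices and $Q\succ0$. It is \emph{stable} if, for some $C$ and $0<\rho<1$,
\begin{equation}\label{eq:stable}
\|A_u\|\le C\rho^{|u|}\quad\text{for all words }u.
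\end{equation}
After increasing $C$ and $\rho$, the same bound holds for all nearby systems. Let $\Omega$ be the set of stable systems with invertible modes. It is open and dense among stable systems.

For a finite or infinite word $w$, put $P_w=\sum_{t<|w|}A_{w|t}^\top QA_{w|t}$. Then $J(x)=\max_w x^\top P_wx$, with the maximum over infinite words. We extend $J$ to matrices $X\succeq0$ by
\[
J(X)=\max_w\,\langle P_w,X\rangle .
\]
This function is convex in $X$ and jointly continuous in $(\theta,X)$.

\subsection{Path-complete bounds and best-first search}

A directed graph with edges labeled in $\Mset$ is \emph{complete} if every node has an outgoing edge with every label. Suppose that matrices $R_\alpha\succeq0$, indexed by its nodes, satisfy
\begin{equation}\label{eq:lmi}
R_\alpha\succeq Q+A_i^\top R_\beta A_i\quad\text{for every edge $\alpha\to\beta$ with label }i.
\end{equation}
Then $\min_\alpha x^\top R_\alpha x\ge J(x)$~\cite[Theorem~1]{NBBJ}. Every stable system has such a certificate, obtained by scaling a strict path-complete Lyapunov function on a De Bruijn graph~\cite{AJPR}.

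Call $V$ a \emph{guide} if $J(x)\le V(x)\le C|x|^2$ for all $x$. Every quadratic path-complete bound is a guide. Given $x\ne0$ and $\eps\in(0,1)$, set
\[
a(u)=x^\top P_ux,\qquad b(u)=a(u)+V(A_ux).
\]
\emph{Best-first search} starts with the empty word as its only leaf and repeats the following step. Select a leaf $u$ with the largest $b(u)$. If $b(u)\le(1+\eps)a(u)$, stop. Otherwise \emph{expand} $u$, that is, replace it by its $M$ children.

Every infinite word extends some leaf, so a selected leaf satisfies $b(u)\ge J(x)$. On termination, therefore,
\[
a(u)\le J(x)\le b(u)\le(1+\eps)a(u).
\]

\subsection{Main result}

\begin{theorem}\label{thm:main}
For all $n,M\ge2$, there is a dense $G_\delta$ subset $\Omega_0$ of the stable systems such that the following hold for every $\theta\in\Omega_0$ and every $\eta>0$.
\begin{enumerate}
\item[(i)] For every guide $V$ there is $C$ such that, for all $x\ne0$ and $\eps\in(0,1)$, best-first search stops after at most $C\eps^{-\eta}$ expansions.
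\item[(ii)] There is $C$ such that, for all $x\ne0$ and $\eps\in(0,1)$, some complete graph with at most $C\eps^{-\eta}$ nodes has a solution of~\eqref{eq:lmi} with $\min_\alpha x^\top R_\alpha x\le(1+\eps)J(x)$.
\end{enumerate}
For each fixed $\eta>0$, both statements hold on an open dense set of stable systems.
\end{theorem}

\section{Ties and the cost of the search}\label{sec:search}

Let $\theta\in\Omega$. For nonzero $X\succeq0$, define
\[
\gap(X,i)=\frac{\max_jJ(A_j\cdot X)-J(A_i\cdot X)}{\tr X}\ge0 .
\]
The dynamic programming equation $J(X)=\langle Q,X\rangle+\max_jJ(A_j\cdot X)$ telescopes to
\begin{equation}\label{eq:regret}
J(X)-\langle P_u,X\rangle-J(A_u\cdot X)=\sum_{t<|u|}\tr(A_{u|t}\cdot X)\,\gap(A_{u|t}\cdot X,u_t).
\end{equation}
A word is \emph{$\tau$-optimal from $X$} if every gap in this sum is at most $\tau$.

We count such words in a slightly more general setting, which is used again in the appendix. Let $\mathcal K$ be a compact metric space, and let $f_i:\mathcal K\to\mathcal K$ and $g_i:\mathcal K\to\R_{\ge0}$ be continuous. A word $u$ is \emph{$\tau$-admissible from $y_0$} if $g_{u_t}(y_t)\le\tau$ along the trajectory $y_{t+1}=f_{u_t}(y_t)$. Let $N_\tau(k)$ be the largest number of such words of length $k$ from a single point, or $1$ if there are none. This sequence is submultiplicative, so
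\[
h=\lim_k \tfrac1k\log N_0(k)
\]
exists. The next lemma is a standard compactness argument together with a variational principle.

\begin{lemma}\label{lem:chain}
(a) For every $\eta>0$ there are $\tau,C>0$ with $N_\tau(k)\le Ce^{(h+\eta)k}$ for all $k$. The bound persists under uniformly small perturbations of the $f_i$ and $g_i$.

(b) If $h>0$, there is a stationary ergodic process $(y_t,z_t)_{t\in\mathbb Z}$ such that $y_{t+1}=f_{z_t}(y_t)$, $g_{z_t}(y_t)=0$, the law of $z_t$ given $y_t$ and the past depends only on $y_t$, and $H(z_0\mid y_0)=h$. Almost surely, the conditional probability of $z_0\dots z_{k-1}$ given $y_0$ is $e^{-hk+o(k)}$. In particular, some point has uncountably many infinite $0$-admissible words.
\end{lemma}

\begin{proof}
(a) Choose $L$ with $N_0(L)\le e^{(h+\eta)L}$. Then $N_\tau(L)\le N_0(L)$ for small $\tau$ and small perturbations. Otherwise we could extract a subsequence with a fixed, larger set of words and convergent initial points, and those words would be $0$-admissible from the limit. Now use submultiplicativity.

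(b) For a law $\mu$ of a pair $(y,i)$, the conditional entropy $H_\mu(i\mid y)$ is the infimum of $\int-\log\pi(i\mid y)\,d\mu$ over continuous positive kernels $\pi$. Hence it is concave and upper semicontinuous in $\mu$. Draw a uniform $0$-admissible word $u$ from a point attaining $N_0(k)$, and let $\mu_k$ be the law of $(y_t,u_t)$ at a uniform time $t<k$. Then
\[
\log N_0(k)=\sum_{t<k}H(u_t\mid u_0,\dots,u_{t-1})\le\sum_{t<k}H(u_t\mid y_t)\le kH_{\mu_k}(i\mid y).
\]
Under a weak limit $\mu$, we have $H_\mu(i\mid y)\ge h$ and $g_i(y)=0$, and $f_i(y)$ has the same law as $y$. Disintegrating $\mu$ gives a stationary Markov chain. Its ergodic components have the same kernel, and one of them has $H(z_0\mid y_0)\ge h$. Equality holds because $kH(z_0\mid y_0)=H(z_0\dots z_{k-1}\mid y_0)\le\log N_0(k)$. The remaining assertions follow from the ergodic theorem.
\end{proof}

\begin{definition}[Tie entropy]
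The \emph{tie entropy} $h(\theta)$ is the number $h$ obtained with $\mathcal K=\Delta_n$, $f_i(X)=A_i\cdot X/\tr(A_i\cdot X)$ and $g_i(X)=\gap(X,i)$.
\end{definition}

By Lemma~\ref{lem:chain}(a), $h$ is upper semicontinuous on $\Omega$.

\begin{proposition}\label{prop:search}
Let $\theta\in\Omega$ satisfy~\eqref{eq:stable}. Statements (i) and (ii) of Theorem~\ref{thm:main} hold for every $\eta>h(\theta)/(2\log(1/\rho))$.
\end{proposition}

\begin{proof}
Let $u$ be an expanded word of length $k\ge1$. Then $V(A_ux)>\eps a(u)\ge c\eps|x|^2$, so
\[
k\le\frac{\log(1/\eps)}{2\log(1/\rho)}+C .
\]
Since $b(u)\ge J(x)$, the sum in~\eqref{eq:regret} with $X=xx^\top$ is at most $V(A_ux)$. For each $t<k$, this is at most $C\rho^{2(k-t)}|A_{u|t}x|^2$. The gap at time $t$ is therefore at most $C\rho^{2(k-t)}$. So for every $\tau>0$ there is $T$ such that $u$ becomes $\tau$-optimal when its last $T$ letters are deleted. Summing the bound of Lemma~\ref{lem:chain}(a) over the possible lengths proves (i).

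For (ii), take $V=\min_\alpha x^\top R_\alpha x$ from a complete graph, and run the search with accuracy $\eps/2$. Add the expanded words to this graph as new nodes, with an edge $u\to ui$ labeled $i$. Identify each final leaf $u$ with an old node attaining $V(A_ux)$. The resulting graph is complete.

Given finitely many symmetric matrices $S_i$, a unit vector $y$ and $m>\max_iy^\top S_iy$, the matrix $myy^\top+T(I-yy^\top)$ dominates all the $S_i$ for large $T$. Apply this at each expanded word $u$, from the leaves to the root, with $S_i=Q+A_i^\top R_{ui}A_i$ and $y$ parallel to $A_ux$. We obtain a solution of~\eqref{eq:lmi} whose value at the root, evaluated at $x$, is arbitrarily close to the largest $b(u)$ over the final leaves. That number is at most $(1+\eps/2)J(x)$.
\end{proof}

\section{Structure of ties of positive entropy}\label{sec:structure}

We need tuples whose products cannot concentrate near an algebraic hypersurface.

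\begin{definition}[Separated tuple]\label{def:sep}
A tuple $A$ of invertible matrices is \emph{separated} if, for every $D\ge1$ and $\eta>0$, there are $C_1,N,c>0$ such that every large $m$ can be written as $m_1+\dots+m_N$, with all $m_j\ge cm$, and the following holds. Cut each $u\in\Mset^m$ into consecutive pieces $u^1,\dots,u^N$ of these lengths. For every nonzero homogeneous polynomial $p$ of degree $D$ on $\R^{n\times n}$, there are sets $\mathcal U_j(u^1,\dots,u^{j-1})$ of at most $e^{\eta m_j}$ words such that
\[
|p(A_u)|\le e^{-C_1m}\|p\|\quad\Longrightarrow\quad u^j\in\mathcal U_j(u^1,\dots,u^{j-1})\ \text{ for some }j.
\]
\end{definition}

Multiplying the modes by nonzero scalars preserves this property, with a different $C_1$.

\begin{proposition}\label{prop:dense}
Separated tuples are dense.
\end{proposition}

The proof is in Appendix~\ref{app}. In the rest of this section, we assume that $\theta\in\Omega$, that $A$ is separated, and that $h=h(\theta)>0$.

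Let $(X_t,z_t)$ be the process of Lemma~\ref{lem:chain}(b), which we call \emph{the chain}. The letter process $z$ is ergodic, with entropy rate $\bar h\ge h$. A \emph{branch from $X_t$} is an infinite word with the conditional law of $z_{[t,\infty)}$ given $X_t$, drawn independently of everything else given $X_t$. Almost surely, a branch is a worst-case signal from $X_t$.

\subsection{The Oseledets space of the state}

We use the multiplicative ergodic theorem in the following form~\cite[Chapter~3]{Arnold}. Almost surely, $\R^n$ has an equivariant splitting into Oseledets spaces, determined by $z$, and on each of them $A_{z_{[0,t)}}$ has a single exponential growth rate. The sums of the slowest spaces are the limits of the bottom right singular subspaces of $A_{z_{[0,t)}}$. The sums of the fastest spaces are the limits of the top left singular subspaces of $A_{z_{[-t,0)}}$. Both convergences are exponential.

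The range of $X_t$ lies in a single Oseledets space. Indeed, let $\Pi_t,\Pi_t'$ be the projections onto two of them along the splitting. If both $\tr(\Pi_t\cdot X_t)$ and $\tr(\Pi'_t\cdot X_t)$ were nonzero, their ratio would be a stationary sequence tending to $0$ or $\infty$, which is impossible. Call this space $E_t$. Its dimension $d$ and exponent $\chi$ are constant by ergodicity, and
\begin{equation}\label{eq:chi}
\tr(A_{z_{[0,t)}}\cdot X_0)=e^{2\chi t+o(t)},\qquad \chi\le\log\rho<0 .
\end{equation}

We introduce coordinates on $E_t$ in which the dynamics can be computed from past letters. Let $n_+$ be the total dimension of the faster Oseledets spaces, and let $\xi_t$ be a unit $n_+$-vector representing their sum. For $B_u=\bigwedge^{n_++1}A_u$, the top Oseledets space is $\xi_t\wedge E_t$. Choose an isometry $F_t$ from $\R^d$ onto it by projecting $d$ fixed vectors and orthonormalizing. For almost every choice of these vectors, $F_t$ is almost surely defined and is a locally smooth function of that space. Define $\iota_t:\R^d\to E_t$, $Y_t\in\Delta_d$ and $G_{t,t'}$ by
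\[
\xi_t\wedge\iota_ty=F_ty,\qquad X_t\propto\iota_t\cdot Y_t,\qquad G_{t,t'}\propto F_{t'}^\top B_{z_{[t,t')}}F_t,\qquad\|G_{t,t'}\|=1 .
\]
The sign of $\iota_t$ plays no role. We have $Y_{t'}\propto G_{t,t'}\cdot Y_t$.

Let $k\to\infty$, possibly along a subsequence. All times below are $O(k)$, and we omit integer parts. ``W.h.p.'' means with probability tending to one. By stationarity and the multiplicative ergodic theorem, for given times $t\le t'$ we have w.h.p.
\begin{equation}\label{eq:neutral}
\|G_{t,t'}^{-1}\|,\ \|\iota_t^{\pm1}\|\le e^{o(k)},\qquad\|B_{z_{[t,t')}}\|\le e^{o(k)}\|B_{z_{[t,t')}}F_t\| .
\end{equation}

Let $\lambda\in(0,\rho]$ be a lower bound on the singular values of the modes, and put $\Gamma=2+2\log(1/\lambda)$. A \emph{window} is a block of $\ell=Kk$ consecutive letters. We fix the integer $K$ so large that $\rho^{2\ell}\le e^{-\Gamma k}$ and that the following approximations, computed from singular subspaces, have error at most $e^{-\Gamma k}$ w.h.p.:
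\begin{itemize}
\item $\hat F_t$, a function of $z_{[t-\ell,t)}$;
\item $\hat E_t$ and $\hat\iota_t$, functions of $z_{[t-\ell,t+\ell)}$.
\end{itemize}
By~\eqref{eq:neutral}, the resulting approximation $\hat G_{t,t'}$ has error $e^{-2k+o(k)}$ w.h.p. It is a function of $z_{[t-\ell,t')}$. Finally, let $\hat Y_t$ be $Y_t$ rounded to a fixed maximal $e^{-k}$-separated subset of $\Delta_d$.

\subsection{Three entropy estimates}

We write $\approx$ for equality up to $o(k)$. If $U$ is a union of boundedly many intervals, then $H(z_U)\approx\bar h|U|$. The upper bound is subadditivity, and the lower bound follows by filling in the gaps. Thus disjoint blocks of letters are independent up to $o(k)$.

\begin{lemma}[One window suffices]\label{lem:window}
Put $f_k=H(\hat Y_0\mid z_{[-\ell,0)})$. If $U\subseteq[-O(k),O(k)]$ contains $[t-\ell,t)$, then $H(\hat Y_t\mid z_U)\approx f_k$. If $U$ contains $[t-\ell,t')$ with $t'\geq t$, then also $H(\hat Y_t\mid\hat Y_{t'},z_U)\approx H(\hat Y_{t'}\mid\hat Y_t,z_U)\approx0$.
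\end{lemma}

\begin{proof}
By~\eqref{eq:neutral}, $\hat G_{t,t'}$ and either rounded state determine the other state to within $e^{-k+o(k)}$ w.h.p. A rounded state takes $e^{O(k)}$ values, so the second assertion follows.

Let $f(L)=H(\hat Y_0\mid z_{[-L,0)})$ for $L\ge\ell$. By the second assertion and stationarity, $H(\hat Y_0\mid z_{[-a,b)})\approx f(a+b)$ whenever $a\ge\ell$ and $b\ge0$. Extend $[-\ell,0)$ by $m=O(k)$ letters on the left, on the right, or on both sides. The two extensions are independent up to $o(k)$ given the window, so the information they carry about $\hat Y_0$ is superadditive:
\[
f(\ell)-f(\ell+2m)\ge2\bigl(f(\ell)-f(\ell+m)\bigr)-o(k).
\]
Iterating gives $0\le f(\ell)-f(\ell+m)\le C2^{-j}k+o(k)$ for every fixed $j$. Hence $f(\ell+m)\approx f_k$. The first assertion follows by monotonicity of conditional entropy.
\end{proof}

\begin{lemma}[Predicting a branch]\label{lem:predict}
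Let $r,\beta>0$ with $\beta(\log\rho-\chi)<1$. Let $v$ consist of the first $j=\beta rk$ letters of a branch from $X_t$. Suppose that a function $\calR$ of the chain determines a matrix that is, w.h.p., within $e^{-rk+o(k)}$ of some $\Xi$ with $\Xi\Xi^\top=X_t$. Then
\[
H(v\mid\calR)\approx H(v\mid\mathrm{chain})=hj .
\]
\end{lemma}

\begin{proof}
The equality is the Markov property, and it gives the lower bound. For the upper bound, let $\hat\Xi$ be the matrix determined by $\calR$. By~\eqref{eq:stable} and~\eqref{eq:chi}, w.h.p.
\[
\max_{i\le j}\frac{\|A_{v|i}(\hat\Xi-\Xi)\|}{\|A_{v|i}\Xi\|}\le e^{(\log\rho-\chi)j-rk+o(k)}\longrightarrow0 .
\]
So $\calR$ and $v|i$ determine the state after $i$ letters up to $o(1)$. Given $\eta>0$, choose a continuous positive kernel $\pi$ with $\mathbb E[-\log\pi(z_0\mid X_0)]\le h+\eta$. Predicting each letter by $\pi$ at the approximate state gives $H(v\mid\calR)\le(h+\eta)j+o(k)$.
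\end{proof}

\begin{lemma}[Escaping a hypersurface]\label{lem:escape}
There is $C_0$ with the following property. Let $m=\delta k$ with $0<C_0\delta\le1$, and put $u=z_{[t,t+m)}$ and $G=G_{t,t+m+\ell}$. Let $\calR$ be a random variable, possibly on an extension of the probability space. Assume that $\calR$ determines the two windows adjacent to $u$, as well as a homogeneous polynomial $p$ on $\R^{d\times d}$ of fixed degree between $1$ and $2n$. If $H(u\mid\calR)\approx\bar hm$, then w.h.p.
\[
|p(G)|\ge e^{-C_0m}\|p\| .
\]
\end{lemma}

\begin{proof}
We may assume $\|p\|=1$. Let $W$ be the window following $u$, and put $t'=t+m+\ell$. Then $\calR$ determines the following homogeneous polynomial on $\R^{n\times n}$:
\[
\tilde p(Z)=p\Bigl(\hat F_{t'}^\top B_W\bigl(\textstyle\bigwedge^{n_++1}Z\bigr)\hat F_t\big/\|B_W\|\Bigr).
\]
The next estimates hold w.h.p., with constants independent of $\delta$. By~\eqref{eq:neutral}, $F_{t'}^\top B_WB_uF_t/\|B_W\|=\gamma G$ with $e^{-Cm}\le\gamma\le e^{Cm}$. Hence
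\[
|\tilde p(A_u)|\le e^{Cm}\bigl(|p(G)|+e^{-2k}\bigr).
\]
Choose $S$ with $\|S\|=|p(S)|=1$. Let $Z_0$ act as $\iota_tG^{-1}S\iota_t^{-1}$ on $E_t$ and as the identity on the other Oseledets spaces. Then $\|A_uZ_0\|\le e^{Cm}$. At $Z=A_uZ_0$, the argument of $p$ above is $\gamma S+O(e^{Cm-2k})$. If $C_0$ is large, this gives $\|\tilde p\|\ge e^{-Cm}$.

Apply Definition~\ref{def:sep} with $\eta=\bar h/2$. For $C_0$ large enough, the inequality $|p(G)|<e^{-C_0m}$ now implies $|\tilde p(A_u)|\le e^{-C_1m}\|\tilde p\|$. It then forces some piece $u^j$ into a set of size at most $e^{\bar hm_j/2}$ determined by $\calR,u^1,\dots,u^{j-1}$.

Suppose that for some $j$ this has probability at least $c_0>0$ along a subsequence. By the Shannon--McMillan theorem, $u^j$ lies w.h.p.\ in a fixed set of size $e^{\bar hm_j+o(k)}$. Therefore
\[
H(u^j\mid\calR,u^1,\dots,u^{j-1})\le(1-c_0/2)\bar hm_j+o(k).
\]
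Since $m_j\ge cm$, the chain rule contradicts $H(u\mid\calR)\approx\bar hm$.
\end{proof}

\subsection{Ties extend to the whole Oseledets space}

\begin{lemma}\label{lem:conj}
Let $d\ge2$. For a symmetric matrix $T$, a matrix $Y\in\Delta_d$ and a matrix $Z\in\R^{d\times d}$, the polynomial $p(S)=\langle T,(SZ\adj S)\cdot Y\rangle$ satisfies
\[
\|p\|\ge c\,\|T\|\dist(Z,\R I)^2,
\]
where $c>0$ depends only on $d$.
\end{lemma}

\begin{proof}
A matrix $Z$ with $a^\top Zb=0$ for all orthonormal $a,b$ is scalar. By equivalence of norms, some orthonormal $a,b$ therefore satisfy $|a^\top Zb|\ge c\dist(Z,\R I)$. For orthonormal $x,y$, let $O$ be orthogonal with $Oa=x$ and $Ob=y$. Let $D_t$ multiply $x$ by $t$ and $y$ by $1/t$, and fix their orthogonal complement. Then $p(D_tO)$ is a Laurent polynomial in $t$, whose coefficient of $t^4$ is
\[
(a^\top Zb)^2(x^\top Tx)(y^\top Yy).
\]
This coefficient is at most $C\|p\|$ in modulus. The form $Y$ vanishes on $x^\perp$ for at most one line $\R x$. So, if $T\ne0$, the last two factors are nonzero for some $x\perp y$. Compactness makes the lower bound uniform.
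\end{proof}

\begin{proposition}\label{prop:extend}
Almost surely, for a branch $w$ from $X_0$, the quadratic form $P_w-P_{z_{[0,\infty)}}$ vanishes on $E_0$.
\end{proposition}

The idea is to build two histories that end at nearby states and share the beginnings of several branches. Because the system is stable, these branches tie with an error much smaller than the \emph{square} of the distance between the histories. By Lemma~\ref{lem:escape}, the displacement between the states is too generic to be tangent to a nonzero quadric to that order.

\begin{proof}
If $d=1$, the assertion says that both words are worst-case signals from $X_0$. Let $d\ge2$. Denote by $L(X_t)$ the linear span of the support of the law of $P_w-P_{w'}$, for two independent branches from $X_t$. It suffices to show that all forms in $L(X_0)$ vanish on $E_0$. Almost surely $A_{z_0}^\top L(X_1)A_{z_0}\subseteq L(X_0)$ and $A_{z_0}E_0=E_1$. By ergodicity, the assertion thus has probability $0$ or $1$. Suppose that it fails almost surely.

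Since $0\le\log\rho-\chi<|\chi|$, we can choose $\beta>0$ and $\zeta\in(0,1)$ with
\begin{equation}\label{eq:beta}
\beta(\log\rho-\chi)<1,\qquad\beta|\chi|>1+\zeta .
\end{equation}
Cut the letters from time $-\ell$ onwards as
\[
W_0\ \ u\ \ W_1\ \ u'\ \ W_2\ \ W_3,
\]
where the $W_i$ are windows, $|u|=\delta k$ and $|u'|=\delta'k$. We fix $\delta>0$ with $C_0\delta<1/9$, and choose $\delta'>0$ at the end. Let $t_1$ and $t_2$ be the times at which $W_1$ and $W_2$ end. Put $G=G_{0,t_1}$ and $G'=G_{t_1,t_2}$.

\medskip\noindent\textbf{Step 1. A scale at which $G$ has entropy.}
Let $\mathcal C_r$ be the cell containing $\hat G$ in a grid of mesh $e^{-rk}$. It is a function of $(W_0,u,W_1)$. The functions $r\mapsto H(\mathcal C_r\mid W_0,W_1)/k$ are nondecreasing and $d^2$-Lipschitz, up to errors $O(1/k)$. Pass to a subsequence along which they converge on $[0,1]$ to a continuous function $\varphi$, with $\varphi(0)=0$.

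We claim that $\varphi(1/9)>0$. Otherwise Lemma~\ref{lem:escape} would apply to $u$, with $\calR=(W_0,W_1,\mathcal C_{1/9})$ and with $p$ a unit linear form vanishing at the center of the cell. This is impossible, since w.h.p.\ $|p(G)|\le Ce^{-k/9}$. As $\varphi(r)\to0$ when $r\to0$, there is therefore $r\in(0,1/9]$ such that
\[
a\coloneqq\varphi((1+\zeta)r)-\varphi(r)>0 .
\]
Write $\mathcal C=\mathcal C_r$ and $\mathcal C^+=\mathcal C_{(1+\zeta)r}$. From now on, \emph{all entropies are conditioned on the four windows}. Disjoint blocks are independent up to $o(k)$, so $H(\mathcal C^+\mid\mathcal C)\approx ak$.

\medskip\noindent\textbf{Step 2. Two histories with the same branches.}
Draw $N$ branches from $X_{t_2}$. Choose the constant $N$ so that the differences of their matrices $P_w$ span $L(X_{t_2})$ with probability at least $1-a/(2d^2)$. Let $\mathbf v=(v^1,\dots,v^N)$ be their prefixes of length $j=\beta rk$, and set
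\[
\calR=(W_0,\dots,W_3,\hat Y_0,u',\mathcal C,\mathbf v).
\]
The state $X_{t_2}$ has a factor $\Xi\propto\iota_{t_2}G'GY_0^{1/2}$. The matrix square root is $\frac12$-H\"older and $r<1/2$. So the entries of $\calR$ other than $\mathbf v$ determine $\Xi$ to within $e^{-rk+o(k)}$ w.h.p. By Lemma~\ref{lem:predict}, given those entries, $\mathbf v$ has entropy $\approx Nhj$ and carries $o(k)$ information about the chain. By Lemma~\ref{lem:window}, the variables $\hat Y_0,u,u'$ are independent up to $o(k)$. Consequently,
\begin{equation}\label{eq:R}
H(\calR)\approx f_k+\bar h|u'|+H(\mathcal C)+Nhj,\qquad I(u;\calR\mid\mathcal C)\approx0 .
\end{equation}

Take a second copy of the chain and the branches, conditionally independent of the first given $\calR$, and mark it by a star. Both copies have the original law, so all our w.h.p.\ estimates hold for both. By~\eqref{eq:R},
\[
H(\mathcal C^+\mid\calR,u^*)=H(\mathcal C^+\mid\calR)\approx ak .
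\]
The variable $\mathcal C^+$ takes $O(e^{d^2k})$ values. If $\hat G$ is within $e^{-(1+\zeta)rk}$ of $\hat G^*$, only $O(1)$ of them are possible given $(\calR,u^*)$. Hence $\|\hat G-\hat G^*\|\ge e^{-(1+\zeta)rk}$ with probability at least $a/d^2-o(1)$. Both matrices have norm one and lie in the same small cell. On this event, $Z=\hat G^*\hat G^{-1}$ therefore satisfies
\begin{equation}\label{eq:far}
\dist(Z,\R I)\ge c\,e^{-(1+\zeta)rk}.
\end{equation}
(We set $Z=I$ on the event of probability $o(1)$ that $\hat G$ is singular.)

\medskip\noindent\textbf{Step 3. The ties put $G'$ near a hypersurface.}
Among the differences $P_{v^i}-P_{v^{i'}}$, let $T$ maximize the norm of $\hat T=\hat\iota_{t_2}^\top T\hat\iota_{t_2}$. Define
\[
p(S)=\bigl\langle\hat T,(SZ\adj S)\cdot\hat Y_{t_2}\bigr\rangle .
\]
By our assumption and the choice of $N$, we have $\|\hat T\|\ge e^{-o(k)}$ with probability at least $1-a/(2d^2)-o(1)$. Lemma~\ref{lem:conj} and~\eqref{eq:far} then show that, with probability at least $a/(2d^2)-o(1)$,
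\begin{equation}\label{eq:plarge}
\|p\|\ge e^{-2(1+\zeta)rk-o(k)} .
\end{equation}

The words $v^i$ are also $0$-optimal from $X^*_{t_2}$, because $\mathbf v^*=\mathbf v$. By~\eqref{eq:regret} and~\eqref{eq:chi}, w.h.p.
\[
|\langle T,X^*_{t_2}\rangle|\le C\max_i\tr(A_{v^i}\cdot X^*_{t_2})\le e^{-2\beta|\chi|rk+o(k)} .
\]
The two copies have the same $\hat Y_0$, $\hat G'$ and $\hat\iota_{t_2}$. Moreover, $Y_{t_2}\propto(G'G)\cdot Y_0$ and $Y^*_{t_2}\propto(G'^*G^*)\cdot Y_0^*$. By~\eqref{eq:neutral}, it follows that w.h.p.
\[
(\hat\iota_{t_2}G'Z\adj G')\cdot\hat Y_{t_2}=\gamma X^*_{t_2}+O(e^{-k+o(k)}),\qquad0\le\gamma\le e^{o(k)} .
\]
Thus $|p(G')|\le e^{o(k)}(e^{-2\beta|\chi|rk}+e^{-k})$. Combine this with~\eqref{eq:plarge}, \eqref{eq:beta} and $2(1+\zeta)r<1$. We find $c_1>0$, independent of $\delta'$, such that
\begin{equation}\label{eq:near}
|p(G')|<e^{-c_1k}\|p\|\quad\text{with probability bounded away from }0 .
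\end{equation}

\medskip\noindent\textbf{Step 4. The hypersurface carries little information about $u'$.}
The polynomial $p$ is determined by
\[
\calR'=(W_0,\dots,W_3,\hat Y_{t_2},u,u^*,\mathbf v).
\]
The words $u$ and $u^*$ give the same cell $\mathcal C$. Lemma~\ref{lem:predict} applies to $(W_2,W_3,\hat Y_{t_2})$, which determines a factor of $X_{t_2}$ to within $e^{-k/2+o(k)}$. Hence
\[
H(\calR')\le f_k+H(\mathcal C)+2H(u\mid\mathcal C)+Nhj+o(k).
\]
Given $u$ and $u'$, Lemma~\ref{lem:window} lets us exchange $\hat Y_{t_2}$ for $\hat Y_0$. Using~\eqref{eq:R}, we get
\begin{align*}
H(u',\calR')&\approx H(\calR,u,u^*)=H(\calR)+2H(u\mid\calR)\\
&\approx f_k+\bar h|u'|+H(\mathcal C)+Nhj+2H(u\mid\mathcal C).
\end{align*}
Subtracting gives $H(u'\mid\calR')\approx\bar h|u'|$. If $C_0\delta'<\min(c_1,1)$, Lemma~\ref{lem:escape} applied to $u'$ contradicts~\eqref{eq:near}.
\end{proof}

\subsection{The states compatible with a pair of windows span the space}

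Put $\omega=z_{[-\ell,\ell)}$, and let $\hat\Pi$ be the orthogonal projection onto $\hat E_0$. Let $\Lambda$ be the event that $E_0$ is within $e^{-\Gamma k}$ of $\hat E_0$. Define the following function of $\omega$:
\[
\bar X=\hat\Pi\cdot\mathbb E[X_0\mathbf 1_\Lambda\mid\omega].
\]

\begin{proposition}\label{prop:span}
For every $\delta\in(0,1)$, we have $\bar X\succeq e^{-\delta k}\hat\Pi$ w.h.p.
\end{proposition}

\begin{proof}
Let $y=y(\omega)$ be a unit vector of $\hat E_0$ minimizing $y^\top\bar Xy$. Suppose that the assertion fails along a subsequence. By Markov's inequality, $y^\top X_0y\le e^{-\delta k/2}$ with probability bounded away from $0$.

Choose $\delta'>0$ with $C_0\delta'<\delta/2$. Put $t=-\ell-\delta'k$, $u=z_{[t,-\ell)}$ and $\calR=(z_{[t-\ell,t)},\omega,\hat Y_t)$. Lemma~\ref{lem:window} gives $H(u\mid\calR)\approx\bar h|u|$. The polynomial
\[
p(S)=y^\top\bigl((\hat\iota_0S)\cdot\hat Y_t\bigr)y
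\]
is determined by $\calR$. W.h.p., $\|p\|\ge|\hat\iota_0^\top y|^2/d\ge e^{-o(k)}$ and $|p(G_{t,0})|\le e^{o(k)}(y^\top X_0y+e^{-k})$. This contradicts Lemma~\ref{lem:escape}.
\end{proof}

\section{Generic systems have zero tie entropy}\label{sec:generic}

\begin{theorem}\label{thm:zero}
Let $(A,Q)\in\Omega$ with $A$ separated, and put $\theta_s=((sA_1,s^2A_2,\dots,s^MA_M),Q)$. Then $h(\theta_s)=0$ for Lebesgue-almost every $s\in(0,1)$.
\end{theorem}

We use random experiments that do not depend on $s$. Each outputs a nontrivial polynomial equation in $s$, which few parameters can nearly satisfy. We then show that every parameter with positive tie entropy nearly satisfies it too often.

\begin{proof}
All $\theta_s$ satisfy~\eqref{eq:stable} with the same constants. Normalized trajectories and singular subspaces do not depend on $s$. Write $P_v(s)$ for the matrix $P_v$ of $\theta_s$, and fix a compact interval $\mathcal I\subset(0,1)$.

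\medskip\noindent\textbf{Step 1. Countably many experiments.}
An \emph{experiment} is specified by integers $n_+,d,K$, rationals $\delta,\tau,s_0\in(0,1)$, and a stationary finite-order Markov measure $\nu$ with positive rational transition probabilities. At size $k$, it proceeds as follows.
\begin{enumerate}
\item Draw $\omega\in\Mset^{2Kk}$ from $\nu$. From the singular subspaces of its two halves, compute the $d$-dimensional space $\hat E_0$ as in Section~\ref{sec:structure}, and a unit vector $y\in\hat E_0$. Ambiguities are resolved by a fixed rule.
\item Draw $Y$ uniformly from an $e^{-2\delta k}$-net of the nonzero positive semidefinite matrices with range in $\hat E_0$ and trace at most one. The net has at most $Ce^{2n^2\delta k}$ elements.
\item Draw $v,v'$ independently and uniformly among the words of length $k$ that are $\tau$-optimal from $Y$ for $\theta_{s_0}$.
\end{enumerate}
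The outcome \emph{detects} $s$ if $v_0\ne v_0'$ and $|\Phi(s)|\le\rho^k$, where $\Phi(s)=y^\top(P_v(s)-P_{v'}(s))y$. Let $q_k(s)$ be the probability that $s$ is detected.

\medskip\noindent\textbf{Step 2. Almost every parameter is rarely detected.}
Let $k\ge2$ and suppose that $i=v_0<v'_0$. Then $\Phi(s)/s^{2i}$ is a polynomial, bounded by $C$ on the complex unit disc, with constant term $y^\top A_i^\top QA_iy\ge c$. By Jensen's formula, it has boundedly many zeros $s_j$ in a fixed smaller disc about $0$ containing $\mathcal I$ in its interior. Dividing out these zeros and applying Harnack's inequality gives $|\Phi(s)|\ge c\prod_j|s-s_j|$ on $\mathcal I$.

Hence each outcome detects a subset of $\mathcal I$ of measure at most $Ce^{-2c_2k}$, where $c_2>0$ depends only on $A$, $Q$ and $\mathcal I$. By Fubini's theorem, $\sum_ke^{c_2k}q_k$ is integrable on $\mathcal I$. There are countably many experiments. So almost every $s\in\mathcal I$ satisfies, for every experiment,
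\begin{equation}\label{eq:rare}
q_k(s)\le e^{-c_2k}\quad\text{for all large }k.
\end{equation}

\medskip\noindent\textbf{Step 3. Parameters with positive tie entropy are often detected.}
Fix $s\in\mathcal I$ with $h=h(\theta_s)>0$, and apply Section~\ref{sec:structure} to $\theta_s$. This fixes $n_+,d,K$. Let $\delta\in(0,1)$ be rational. By Lemma~\ref{lem:chain}(a), choose $\tau$ with $N_{2\tau}(k)\le Ce^{(h+\delta)k}$ for $\theta_s$. Choose $s_0$ so that the gaps of $\theta_s$ and $\theta_{s_0}$ differ by at most $\tau/2$. Choose $\nu$ whose cross-entropy rate with respect to $z$ is less than $\bar h+\delta/(2K)$.

Call a sample of the chain \emph{good} if the following hold, with $\omega=z_{[-\ell,\ell)}$.
\begin{enumerate}
\item[(a)] $\nu(\omega)\ge e^{-\delta k}\,\mathbb P(\omega)$.
\item[(b)] $\Lambda$ holds and $\bar X\succeq e^{-\delta k}\hat\Pi$.
\item[(c)] $P_w-P_{z_{[0,\infty)}}$ vanishes on $E_0$ for almost every branch $w$ from $X_0$.
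\item[(d)] Two different letters each begin at least $e^{(h-\delta)k}$ words of length $k$ that have positive probability as prefixes of a branch from $X_0$.
\end{enumerate}
Condition (a) holds w.h.p.\ by the ergodic and Shannon--McMillan theorems. Conditions (b) and (c) hold w.h.p.\ by Propositions~\ref{prop:span} and~\ref{prop:extend}. Since $h>0$, two letters are possible at $X_0$ with positive probability, and Lemma~\ref{lem:chain}(b) then gives (d) for large $k$. So good samples have probability bounded away from $0$. By (a), their words $\omega$ have total $\nu$-measure at least $ce^{-\delta k}$.

Fix a good sample and a branch $w$ satisfying (c). We claim that $w$ is nearly optimal from $\bar X$. Let $(X',z')$ be another sample in $\Lambda$ with the same $\omega$. Then $z'_{[0,\infty)}$ is a worst-case signal from $X'_0$, and it shares its first $\ell$ letters with $z_{[0,\infty)}$. Also, $X_0'$ is within $Ce^{-\Gamma k}$ of a positive semidefinite matrix with range in $E_0$. By (c),
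\[
\langle P_w,X'_0\rangle\ge\langle P_{z_{[0,\infty)}},X_0'\rangle-Ce^{-\Gamma k}\ge J(X'_0)-Ce^{-\Gamma k}.
\]
Averaging and using the convexity of $J$ gives $J(\bar X)-\langle P_w,\bar X\rangle\le Ce^{-\Gamma k}$. For $t\le k$, we have $\tr(A_{w|t}\cdot\bar X)\ge\lambda^{2k}e^{-k}$. By~\eqref{eq:regret} and the definition of $\Gamma$, the prefix $w|k$ is therefore $Ce^{-k}$-optimal from $\bar X$.

By (b), some $Y$ in the net satisfies $(1-e^{-\delta k})\bar X\preceq Y\preceq(1+e^{-\delta k})\bar X$. These inequalities are preserved by $X\mapsto A_i\cdot X$. So the normalized trajectories from $Y$ and $\bar X$ stay within $O(e^{-\delta k})$ of each other at all times. For large $k$, every word counted in (d) is thus $\tau$-optimal from $Y$ for $\theta_{s_0}$. In total, at most $N_{2\tau}(k)\le Ce^{(h+\delta)k}$ words are.

By (c) and the definition of $\Lambda$, any two words counted in (d) give $|\Phi(s)|\le Ce^{-\Gamma k}+C\rho^{2k}\le\rho^k$. Multiplying the probabilities of the three stages gives
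\[
q_k(s)\ge c\,e^{-\delta k}\,e^{-2n^2\delta k}\,e^{-4\delta k}\quad\text{for all large }k.
\]
If $(2n^2+5)\delta<c_2$, this violates~\eqref{eq:rare}. So $s$ lies in the null set of Step 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Omega_0=\{\theta\in\Omega:h(\theta)=0\}$. It is a $G_\delta$ set because $h$ is upper semicontinuous. It is dense by Proposition~\ref{prop:dense} and Theorem~\ref{thm:zero}, taking $s$ close to $1$. Proposition~\ref{prop:search} gives (i) and (ii) on $\Omega_0$.

Now fix $\eta>0$. Each point of $\Omega_0$ has a neighborhood on which~\eqref{eq:stable} holds with a common $\rho<1$ and $h<2\eta\log(1/\rho)$. The union of these neighborhoods is open and dense, and Proposition~\ref{prop:search} applies on it.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Genericity is needed in (i)]
Let all modes equal $\rho I$, and take the guide $V=2J$. Then $b(u)$ depends only on $|u|$ and decreases strictly with it. The search is breadth-first, and the number of expansions has the order given in~\eqref{eq:old}.
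\end{example}

\begin{example}[Every signal can be a worst case]\label{ex:horseshoe}
Let $Q=I$ and, for small $\gamma>0$,
\[
A_\pm=\gamma\begin{bmatrix}1&\pm1\\ \mp1/8&4\end{bmatrix}.
\]
For $x=(1,t)$, we have $|A_+x|^2-|A_-x|^2=2\gamma^2t$. Moreover, $J(y)=(1+O(\gamma^2))|y|^2$. So mode $\pm$ is the unique worst case on the interval of slopes $I_\pm=\pm[1/65,1/21]$. It maps $I_\pm$ onto $[-1/16,1/16]$, whose interior contains both intervals. By nested intervals, every infinite word is the unique worst-case signal from some state.

These properties persist under small perturbations, so they hold for systems in $\Omega_0$. For such systems, each of the $2^k$ words of length $k$ is needed somewhere in the state space. Yet the search from any one state, run to depth $k$, visits only $e^{o(k)}$ words.
\end{example}

\section{Conclusion}

For a Baire-generic stable autonomous switched linear system, the worst-case quadratic cost at a given state can be enclosed to relative accuracy $\eps$, and certified by a path-complete graph, in $\eps^{-o(1)}$ steps.

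Three questions remain open. We do not prove the result for Lebesgue-almost every system, although this would follow if almost every tuple were separated. The constants come from compactness and are not explicit. Finally, we do not treat continuous control inputs, with which an optimal controller may create ties between modes on purpose.

\appendix
\section{Separated tuples are dense}\label{app}

We construct a nonempty open set $\mathcal O$ of tuples with strong contraction properties. We then show that a tuple over $\mathbb Q(\sqrt2)$ is separated whenever its Galois conjugate lies in $\mathcal O$. This proves Proposition~\ref{prop:dense}, because the pairs $(a+b\sqrt2,a-b\sqrt2)$ with $a,b\in\mathbb Q$ are dense in $\R^2$.

\medskip\noindent\textbf{Step 1. The open set.}
Let $S$ be the upper shift matrix, and put $U_i=I+i\delta S$ with $\delta>0$ small. Consider the tuples
\[
A_i=L_i'\,\mathrm{diag}(t^{a_1},\dots,t^{a_n})\,(U_i')^{-1},\qquad a_j-a_{j+1}=n+j,
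\]
where $L_i'$ and $U_i'$ range over small neighborhoods of $U_i^\top$ and $U_i$ in $\R^{n\times n}$, and $t$ is large and fixed. They form the open set $\mathcal O$.

As $t\to\infty$, the operators $t^{-(a_1+\dots+a_j)}\bigwedge^jA_i$ tend to rank-one operators, and the image of each limit is transverse to the kernels of all of them. By the cone criterion for dominated splittings~\cite{BoGo}, there is a frame $O(z)\in GL_n(\R)$, continuous in $z\in\Mset^{\mathbb Z}$, such that
\[
A_{z_0}O(z)=O(\mathrm{shift}(z))\,D(z).
\]
Here $D(z)$ is diagonal, and $|D_{jj}(z)|\asymp t^{a_j}$ uniformly in $z$ and $t$. The flag spanned by the first columns of $O(z)$ depends only on the past of $z$. The flag spanned by the last columns depends only on the future. As $t\to\infty$, these flags tend to the corresponding flags of $L'_{z_{-1}}$ and $U'_{z_0}$. Thus, up to scaling of columns, we can arrange that
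\[
O(z)=I+\delta(z_{-1}S^\top+z_0S)+O(\delta^2).
\]
This has two consequences.
\begin{itemize}
\item[(P1)] If $z,z'$ have the same past and $z_0\ne z'_0$, then $O(z)^{-1}O(z')$ is upper triangular, with all superdiagonal entries bounded away from $0$.
\item[(P2)] If $z_{-1}\ne z'_{-1}$, the two past flags differ in every dimension $1,\dots,n-1$.
\end{itemize}
In Steps 2 and 3 we assume $A\in\mathcal O$.

\medskip\noindent\textbf{Step 2. A proper subvariety contains the flags of only countably many futures.}
Fix a past, and a basis in which its flag is the standard one. For a future $w$, the frame equals $U(w)$ up to scaling of columns, where $U(w)$ lies in the upper unipotent group $\mathbb U$. We claim that a proper algebraic subset of $\mathbb U$ contains $U(w)$ for only countably many $w$.

Fix $w$. Let $r_j(k)$ be the product of the ratios $|D_{j+1,j+1}/D_{jj}|$ over its first $k$ steps. By the choice of the $a_j$, we have $r_1\to0$, $r_{j+1}=o(r_j)$ and $r_1^2=o(r_{n-1})$ as $k\to\infty$. Suppose that $w'$ first differs from $w$ at time $k$. Apply (P1) at that time and conjugate back by the diagonal matrices. The $(j,j+1)$ entry of $U(w)^{-1}U(w')$ then has modulus $\asymp r_j(k)$, and the entries above the superdiagonal are $O(r_1(k)^2)$.

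Suppose that the claim fails. By Noetherianity, there is a minimal algebraic set $\mathcal V\subsetneq\mathbb U$ containing $U(w)$ for uncountably many $w$. Let $\partial_j$ be the left-invariant derivative in the direction of the entry $(j,j+1)$. These derivatives generate the Lie algebra of $\mathbb U$. If all of them preserved the ideal of $\mathcal V$, then $\mathcal V$ would be invariant under right translations, which is impossible. So some polynomial $f$ vanishes on $\mathcal V$ while some $\partial_jf$ does not.

By minimality, for all but countably many $w$ with $U(w)\in\mathcal V$, there is a smallest $j$ with $\partial_jf(U(w))\ne0$. Taylor's formula then gives $|f(U(w'))|\asymp r_j(k)>0$ whenever $w'$ first differs from $w$ at a large time $k$. So $w$ is isolated in $\{w':U(w')\in\mathcal V\}$. A subset of $\Mset^{\mathbb N}$ has only countably many isolated points, a contradiction.

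\medskip\noindent\textbf{Step 3. Few words connect two given subspaces.}
Normalize the modes to have determinant one. Let $\mathbb W$ be a nontrivial irreducible real representation of $SL_n(\R)$. We claim that, uniformly over lines $y,y'\subset\mathbb W$,
\begin{equation}\label{eq:few}
\#\{u\in\Mset^m:A_uy=y'\}\le e^{o(m)} .
\end{equation}

In the frame $O(z)$, the space $\mathbb W$ splits into its highest weight line $e(z)$ and the sum $\mathbb H(z)$ of the other weight spaces. The line depends only on the past, and the hyperplane only on the future. The line dominates the hyperplane at a uniform exponential rate. Any past can be combined with any future. So the compact sets $\mathcal A=\{e(z)\}$ and $\mathcal B=\bigcup_z\mathbb P(\mathbb H(z))$ are disjoint in $\mathbb P(\mathbb W)$.

Suppose that the trajectory of $y$ under an infinite word $w$ stays in $\mathcal B$. Then $y\subset\mathbb H(w)$, since otherwise the trajectory would approach $\mathcal A$. This inclusion says that the highest weight coordinate of $U(w)^{-1}y$ vanishes. That is a nontrivial polynomial condition on $U(w)$, because the span of $\mathbb Uy$ contains the highest weight line. By Step 2, there are only countably many such $w$.

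Apply Lemma~\ref{lem:chain} on $\mathbb P(\mathbb W)$ with $g_i=\dist(\cdot,\mathcal B)$. Part (b) gives $h=0$. By part (a), for each $\eta>0$ there is $\tau>0$ such that at most $Ce^{\eta k}$ words of length $k$ keep a given line within $\tau$ of $\mathcal B$.

By domination, there is $L$ such that, from $L$ steps after it first leaves this neighborhood, the trajectory stays as close as we wish to the current line $e(z)$. The stabilizer of a highest weight line is a proper parabolic subgroup, so $e(z)$ determines one subspace of the past flag. By (P2) and compactness, every line close enough to $e(z)$ then determines the preceding letter. Hence the final part of $u$ can be read backwards from $y'$. Summing over the exit time bounds the count in~\eqref{eq:few} by $C(m+1)M^{L+1}e^{\eta m}$. This proves the claim.

The bound~\eqref{eq:few} also holds for subspaces $y,y'$ of any fixed representation, provided that $y$ is not invariant. To see this, pass to Pl\"ucker vectors, and project onto a nontrivial irreducible summand in which the vector of $y$ is nonzero.

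\medskip\noindent\textbf{Step 4. Words on a hypersurface.}
Let $A$ have entries in $\mathbb Q(\sqrt2)$, with conjugate $A'\in\mathcal O$. Fix $D$ and $\eta$. Let $\mathcal P$ be the space of homogeneous polynomials of degree $D$ on $\R^{n\times n}$, and put $N=\dim\mathcal P$. For nonzero $p\in\mathcal P$, let
\[
\mathcal Z=\{u\in\Mset^m:|p(A_u)|\le e^{-C_1m}\|p\|\}.
\]
Evaluate the $N$ monomials of degree $D$ at the matrices $A_u$ of any $N$ words in $\mathcal Z$. The resulting determinant has modulus at most $e^{(C-C_1)m}$, because the matrix nearly annihilates the coefficient vector of $p$. Its denominator and its conjugate are at most $e^{Cm}$, so it is either zero or at least $e^{-Cm}$ in modulus. For large $C_1$, all these determinants vanish, and so do their conjugates. Hence some nonzero $p'\in\mathcal P$ vanishes at $A'_u$ for every $u\in\mathcal Z$.

Take $m_j$ proportional to $b^{-j}$, up to rounding, with $b$ a large constant. For $u=u^1\dots u^N\in\mathcal Z$ and $0\le j\le N$, let $\mathcal P_j\subset\mathcal P$ be the space of polynomials vanishing at $A'_v$ for all $v$ with $u^1\dots u^jv\in\mathcal Z$. Let matrices act on $\mathcal P$ by $(gf)(Z)=f(Zg)$. Then
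\[
p'\in\mathcal P_0,\qquad A'_{u^j}\mathcal P_{j-1}\subseteq\mathcal P_j .
\]
Each $\mathcal P_j$ is nonzero and has a common zero that is an invertible matrix, so it is not invariant under $SL_n(\R)$. The dimensions are nondecreasing and lie in $[1,N-1]$. Therefore $A'_{u^j}\mathcal P_{j-1}=\mathcal P_j$ for some $j$.

The space $\mathcal P_{j-1}$ is determined by $p$ and $u^1,\dots,u^{j-1}$. The space $\mathcal P_j$ is cut out by at most $N$ words of length $m_{j+1}+\dots+m_N$, so there are at most $M^{N(m_{j+1}+\dots+m_N)}$ possibilities for it. By Step 3, equality confines $u^j$ to a set of size at most
\[
M^{N(m_{j+1}+\dots+m_N)}\,e^{o(m_j)}\le e^{\eta m_j},
\]
when $b$ and $m$ are large. This set depends only on $p$ and $u^1,\dots,u^{j-1}$. Thus $A$ is separated.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AJPR} A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. \emph{SIAM J. Control Optim.}, 52, 2014.
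\bibitem{Arnold} L.~Arnold. \emph{Random Dynamical Systems}. Springer, 1998.
\bibitem{Berger} G.~O. Berger. On the differentiability of the value function of switched linear systems under arbitrary and controlled switching. arXiv:2511.20037, 2025.
\bibitem{BC} P.~Bernard and G.~Contreras. A generic property of families of Lagrangian systems. \emph{Ann. of Math.}, 167, 2008.
\bibitem{BoGo} J.~Bochi and N.~Gourmelon. Some characterizations of domination. \emph{Math. Z.}, 263, 2009.
\bibitem{BG} J.~Bourgain and A.~Gamburd. On the spectral gap for finitely-generated subgroups of $SU(2)$. \emph{Invent. Math.}, 171, 2008.
\bibitem{BDBM} L.~Bu\c{s}oniu, J.~Daafouz, M.~C. Bragagnolo, and I.-C. Mor\u{a}rescu. Planning for optimal control and performance certification in nonlinear systems with controlled or uncontrolled switches. \emph{Automatica}, 78, 2017.
\bibitem{GSZ} R.~Gao, W.~Shen, and R.~Zhang. Typicality of periodic optimization over an expanding circle map. arXiv:2501.10949, 2025.
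\bibitem{GMQ} S.~Gaubert, W.~McEneaney, and Z.~Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In \emph{Proc. IEEE CDC-ECC}, 2011.
\bibitem{HNR} P.~E. Hart, N.~J. Nilsson, and B.~Raphael. A formal basis for the heuristic determination of minimum cost paths. \emph{IEEE Trans. Syst. Sci. Cybern.}, 4, 1968.
\bibitem{Hochman} M.~Hochman. On self-similar sets with overlaps and inverse theorems for entropy. \emph{Ann. of Math.}, 180, 2014.
\bibitem{HM} J.-F. Hren and R.~Munos. Optimistic planning of deterministic systems. In \emph{European Workshop on Reinforcement Learning}, 2008.
\bibitem{LR} B.~Lincoln and A.~Rantzer. Relaxing dynamic programming. \emph{IEEE Trans. Automat. Control}, 51, 2006.
\bibitem{Morris} I.~D. Morris. Maximizing measures of generic H\"older functions have zero entropy. \emph{Nonlinearity}, 21, 2008.
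\bibitem{NBBJ} L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers. A path-complete approach for optimal control of switched systems. arXiv:2602.04310, 2026.
\bibitem{NBBJ2} L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers. Robust optimal control of arbitrarily switched systems: a path-complete framework. arXiv:2607.15055, 2026.
\bibitem{Tits} J.~Tits. Free subgroups in linear groups. \emph{J. Algebra}, 20, 1972.
\bibitem{WH} Z.~Wu and Q.~He. Optimal switching sequence for switched linear systems. \emph{SIAM J. Control Optim.}, 58, 2020.
\end{thebibliography}

\end{document}
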